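# The Independence Thesis for Bayesians: How Convergence Can Depend on Group Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mayo-Wilson, Zollman, and Danks showed that a learning method can converge to optimal actions in isolation but not in groups, and that a group can converge although none of its members would alone. Their examples are rules of thumb. We prove both claims for Bayesians, who conditionalize on observed outcomes and maximize discounted expected utility as they would if working alone. For every set $S$ of positive integers and every bound $\delta_0<1$ on discount factors, we construct a three-action bandit problem and a prior such that a finite connected network of Bayesians converges if and only if some member's neighborhood size lies in $S$. On complete networks, this also holds in every Nash equilibrium with a positive discount factor within the bound. When $S$ is finite or cofinite, a problem with more actions makes the failure total: nobody ever performs an optimal action. With two actions, countably many states, full-support priors, and bounded outcomes whose supports do not depend on the state, individual and group convergence coincide.

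---

Does a method that serves a lone scientist well also serve a community? The Independence Thesis says that neither kind of success implies the other. Mayo-Wilson, Zollman, and Danks (2011), hereafter MZD, proved a version of the thesis for networks of scientists who face a common bandit problem. Their companion article (2013) extends the analysis to other boundedly rational strategies.

These results leave a natural reply open. MZD's method that fails in groups explores less when it has more neighbors. Their methods that succeed only in groups keep returning to a favorite action, whatever the evidence. One might therefore blame the divergence on the methods and expect it to vanish for scientists who respond to evidence as they should. MZD regard Bayesianism as a principal target of their argument, but none of their examples is Bayesian. They observe that an argument is needed to show that Bayesian virtues carry over to groups (2011, n. 3).

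We show that these virtues need not carry over, and we strengthen MZD's conclusion in four ways.

First, both halves of the thesis hold for Bayesians with a common, correctly specified prior and any fixed bound below one on their discount factors. The comparison with isolation holds for every connected network of two or more scientists.

Second, the independence extends to all group sizes. *Every* set of positive integers is the set of sizes at which fully connected Bayesian communities converge, for some problem with three actions. This remains true when the scientists behave strategically.

Third, the divergence can be total. There is a finite problem in which a lone Bayesian finds the optimal action with probability one, while no member of a group ever performs it, even once. There is another in which the roles are reversed.

Finally, three actions are the fewest possible among the regular problems defined below. It follows that one feature of MZD's theorems cannot be kept. Their examples exist in every difficult learning problem, whereas Bayesian examples exist only in some.

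It is well known that Bayesians can settle on an inferior action, both alone (Rothschild 1974; Easley and Kiefer 1988) and in networks (Bala and Goyal 1998). Banihashem et al. (2023) bound the probability of such failures for myopic agents. Zollman's simulations (2007, 2010) show that more communication can make failure more likely. In strategic experimentation (Bolton and Harris 1999), Klein and Rady (2011) study when two players with negatively correlated risky actions learn completely. Liang and Mu (2020) study learning traps in the choice of information sources, and interventions that remove them. Slivkins, Xu, and Zuo (2025) characterize the structured bandit problems in which a frequentist greedy learner succeeds, and our two-action theorem adapts their notion of a decoy. We know of no earlier result that realizes arbitrary sets of group sizes for Bayesian learners, or that gives the total reversals just described.

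## 1. A Model of Bayesian Inquiry.

We use MZD's model. A *learning problem* consists of a set $\Omega$ of states, a finite set $A$ of actions, a countable set $O$ of nonnegative outcomes, and probabilities $p(o\mid a,\omega)$. Outcomes are also utilities. The *value* $\mu_a(\omega)$ of an action is its mean outcome, and an action is *optimal* in $\omega$ if its value there is maximal.

Call a problem *regular* if $\Omega$ is countable, $O$ is bounded, and the set of outcomes that an action can produce does not depend on the state. Call it *finite* if $\Omega$ and $O$ are finite. A regular problem is *difficult*, in MZD's sense, if two states have disjoint sets of optimal actions and every action yields zero with probability strictly between zero and one in every state.

A *network* is a finite connected undirected graph of scientists. At each stage all scientists act simultaneously, and their outcomes are independent given the state and the actions. Each then sees the actions and outcomes in her *neighborhood*, which includes herself. Her *neighborhood size* is thus one more than her degree, and it equals one only in isolation. A *method* assigns a probability distribution over actions to each history that she might see.

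A *Bayesian method* is specified by a prior $\pi$ that gives every state positive probability and a discount factor $\delta\in[0,1)$. The scientist obtains her belief $\beta$ by conditionalizing on all the outcomes she has seen. Write $\mu_a(\beta)$ for the expected value of $a$. Let $V(\beta)$ be the greatest expected discounted utility that a lone scientist can obtain from belief $\beta$, and let $Q(\beta,a)$ be the greatest that she can obtain if she begins with $a$. Then

$$Q(\beta,a)=\mu_a(\beta)+\delta\,\mathbb E\,V(\beta'),\qquad V(\beta)=\max_a Q(\beta,a),$$

where $\beta'$ is her belief after the outcome of $a$. A Bayesian chooses an action that maximizes $Q(\beta,\cdot)$, breaking ties in any way.

In isolation this is the optimal strategy of bandit theory (Berry and Fristedt 1985). For $\delta=0$ it is the myopic rule of Bala and Goyal (1998). Like their agents, our Bayesians do not infer unseen outcomes from their neighbors' choices, and they do not try to influence those choices. Theorem 5 removes both restrictions on complete networks. Note that a Bayesian's evaluation of the actions depends only on her total evidence. It does not matter who produced that evidence, or when, or how many neighbors she has.

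As a running example, consider doctors choosing among an established treatment $b$ and two new treatments $c_1,c_2$. In state 1, $c_1$ is excellent and $c_2$ is harmful. In state 3 the reverse holds. In state 2 both new treatments are somewhat better than $b$. So $b$ is optimal in no state. It is nevertheless the rational choice for a doctor who takes both state 1 and state 3 seriously, and using it teaches her nothing.

## 2. Individual versus Group Rationality.

A scientist *converges* if, in every state, her probability of performing an optimal action tends to one. A network converges if all its members do. MZD use four criteria.

- A method is IC if it converges in isolation.
- A method is UC if it converges in every network, whatever methods the others use.
- A collection $M$ of methods is GIC if every network converges in which only members of $M$ are used and each is used at least once.
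- A collection $M$ is GUC if its users converge in every network in which each member of $M$ is used and the users of $M$ form a connected subnetwork.

Thus UC implies IC, and GUC implies GIC. MZD's theorems 1 and 2 show that every difficult problem has an IC method $m$ such that $\{m\}$ is not GIC, and a GIC collection with no IC member.

We say that a network *succeeds* if, in every state and with probability one, all its members perform only optimal actions from some stage on. Success implies convergence. From now on, fix any $\delta_0\in[0,1)$.

> **Theorem 1.** For every set $S$ of positive integers there are a regular, difficult learning problem with three actions and a prior $\pi$ with the following property. Consider any network of Bayesians with prior $\pi$ and discount factors at most $\delta_0$.
>
> (i) If some scientist's neighborhood size belongs to $S$, the network succeeds.
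>
> (ii) Otherwise, in every state, there is positive probability that everyone performs a suboptimal action at every stage after the first.
>
> If $S$ is finite or cofinite, the problem can be taken to be finite.

For $S=\{1\}$ we obtain a Bayesian method that is IC but fails in every network with more than one member. For $S=\{2,3,\ldots\}$ we obtain one that fails only in isolation. Nine states suffice in both cases. If $S$ is the set of primes, a fully connected community converges exactly when its size is prime.

The mechanism can be seen in the medical example. For a belief $\beta$ about the three states, put

$$R(\beta)=\beta_1\beta_3/\beta_2^{\,2}.$$

A doctor retreats to $b$ only if $\beta_1$ and $\beta_3$ are both substantial, and this requires that $R$ not be too small. With suitable success rates, every trial of a new treatment reduces $R$, *whatever its result*. The retreat is then possible only early in inquiry, and the amount of evidence that arrives at the first stage determines whether it can occur. A lone doctor who sees one failure may give up. Two doctors already have too much evidence for giving up to be rational. This gives a Bayesian version of MZD's theorem 2, with their stronger group criterion.

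> **Theorem 2.** There is a regular, difficult learning problem with three states, three actions, and outcomes $0$ and $1$ in which, for every $\delta\le\delta_0$, there are two distinct Bayesian methods $m_1,m_2$ with discount factor $\delta$ such that neither is IC but $\{m_1,m_2\}$ is GUC.

In theorem 1, as in MZD's first theorem, failure may be improbable. One might also suspect that it depends on an exact choice of prior. The next result removes both qualifications and determines the sets $S$ for which this can be done in a finite problem without ties.

> **Theorem 3.** For a set $S$ of positive integers, the following are equivalent.
>
> (a) $S$ is finite or cofinite.
>
> (b) There are a finite, regular, difficult learning problem, in which no two actions have the same value in any state, and a nonempty open set $U$ of priors with the following property. A network of Bayesians with priors in $U$ and discount factors at most $\delta_0$ succeeds if some neighborhood size belongs to $S$. Otherwise, in every state, no scientist ever performs an optimal action.

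The scientists here may have different priors and discount factors. The construction uses 27 states, and its number of actions depends on $S$. The cases $S=\{1\}$ and $S=\{2,3,\ldots\}$ are the two total reversals announced above.

Why does the medical example need three treatments? With only two, an action that maximizes expected value must be optimal in some state that the scientist takes seriously, so there is no room for a mere hedge. Call a problem *confounded* if some action has the same outcome distribution in two states, is uniquely optimal in one of them, and is suboptimal in the other. This is a distributional version of the decoy condition of Slivkins, Xu, and Zuo (2025).

> **Theorem 4.** Consider a regular learning problem with two actions. If it is confounded, no network consisting of Bayesians converges. If it is not confounded, every Bayesian method is UC. In particular, a finite nonempty collection of Bayesian methods is GIC if and only if its members are IC, and either both halves of this equivalence hold for all such collections or neither holds for any.

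So neither half of the Independence Thesis has a Bayesian example among regular two-action problems.

One might finally object that our Bayesians are not fully rational, since they plan as though they were alone. Consider therefore the game in which $N$ scientists see all actions and outcomes, share a prior, and each maximize their own expected discounted utility.

> **Theorem 5.** Take the problem and prior constructed for theorem 1, and suppose that all discount factors lie in $(0,\delta_0]$. The $N$-player game has a Nash equilibrium. If $N\in S$, play succeeds in every Nash equilibrium. If $N\notin S$, play converges in none.

## 3. Conclusion.

The divergence between individual and group convergence cannot be blamed on bounded rationality. It occurs for Bayesians who agree on a correctly specified prior and share their results honestly. On complete networks it survives fully strategic behavior. In regular problems with three actions, convergence at some group sizes implies nothing in general about convergence at any other size. In regular problems with two actions, convergence in isolation settles the matter for every network.

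Our problems are constructed for the purpose, and we do not claim that they are typical. We also leave two questions open. One is whether total failure requires more than three actions. The other is what happens on incomplete networks when scientists infer unseen outcomes from their neighbors' choices.

## Appendix

### Proofs of Theorems.

The four lemmas used here are stated and proved in the next section. By lemma 1, we may describe an action by the *signal* it reveals and by its value, provided that the value is the mean of a bounded function of the signal. We ignore a constant added to all values, since it affects neither choices nor optimality.

For $0<\varepsilon<1/2$, an *$\varepsilon$-coin* for a variable $y\in\{1,2,3\}$ lands heads with probability $\varepsilon$, $1/2$, or $1-\varepsilon$, according as $y$ is 1, 2, or 3. Tosses are independent given the state.

**Proof of Theorem 1.** Put

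$$L=\frac4{1-\delta_0},\qquad \eta=\frac{1-\delta_0}{2(L+1)}\le\frac1{10},\qquad \theta=\frac\eta4,\qquad \varepsilon=\frac{\eta^2}4 .$$

*States and values.* A state is a triple $(d,k,y)$ of integers with $d\ge1$, $0\le k\le d$, and $y\in\{1,2,3\}$. Its prior probability is proportional to $2^{-d}\theta^{k^2}$. Its *type* $\tau$ is

- 1 if $k=0$;
- 2 if $k\in S$ or $k=d$;
- 3 otherwise.

The actions are $b$ and the two *risky* actions $c_1,c_2$. Call $c_1$ *bad* if $y=3$ and $\tau\ne1$. Call $c_2$ *bad* if $y=1$ and $\tau\ne2$. The value of $b$ is always 0. A risky action has value $-L$ if it is bad and 1 otherwise.

The optimal actions are therefore the risky actions that are not bad, and $b$ is never optimal. Only $c_1$ is optimal when $\tau=1,y=1$, and only $c_2$ is optimal when $\tau\ne1,y=3$.

*Signals.* A *full test* consists of two tosses of an $\varepsilon$-coin for $y$ and two tosses of a $\frac13$-coin for $\tau$. Action $b$ reveals nothing. Action $c_2$ reveals a full test. Action $c_1$ reveals one of the following, and the scientist sees which:

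- with probability $1/2$, a full test;
- for each $n\ge1$, with probability $\theta^{2(d-k)}r_{dn}$, a *hint* $z_n$, where $r_{dd}=1/4$ and $r_{dn}=\theta^{3n}$ for $n\ne d$;
- with the remaining probability, one toss of the $\varepsilon$-coin for $y$.

The hints have total probability at most $1/4+\theta^3/(1-\theta^3)<1/2$, so every signal is possible in every state. By lemma 2, each risky action's value is the mean of a function of a full test. For $c_1$, double this function and assign 0 to the other signals. Lemma 1 now gives a regular, difficult problem.

Each likelihood is a function of $(d,k)$ times a function of $y$. Hence $y$ and $(d,k)$ remain independent under every posterior, and only tosses for $y$ affect the belief about $y$.

*Choices.* Let $q(c)$ be the scientist's probability that the risky action $c$ is bad, so that its expected value is $1-(L+1)q(c)$.

(A) *If $q(c)\le\eta$ for some risky $c$, she does not choose $b$.* Performing $c$ forever yields at least $(1+\delta_0)/[2(1-\delta)]$. No value exceeds 1, so beginning with $b$ yields at most $\delta/(1-\delta)$, which is smaller.

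(B) *If $q(c)\ge1/4$, she does not choose $c$.* Beginning with $c$ yields at most $1/(1-\delta)-(L+1)/4<0$, whereas performing $b$ forever yields 0.

(C) *Once she has seen a toss for $y$, she never chooses $b$ again.* Her belief about $y$ begins with $R=1$. By lemma 2, it satisfies $R\le4\varepsilon=\eta^2$ after one or more tosses. So either $y=1$ or $y=3$ has probability at most $\eta$, and (A) applies.

(D) *If she has seen no toss for $y$, and she gives probability at least $1-\eta$ to type 1, 2, or 3, then she chooses $c_1$, $c_2$, or $b$, respectively.* Here $q(c_1)=\frac13\Pr(\tau\ne1)$ and $q(c_2)=\frac13\Pr(\tau\ne2)$. Since $(1-\eta)/3\ge1/4$, the claim follows from (A) and (B).

*The effect of hints.* Suppose that her only informative signals are $j\ge0$ hints $z_{n_1},\ldots,z_{n_j}$. The posterior weight of $(d,k)$ is then proportional to

$$W_d\,\theta^{(k-j)^2},\qquad\text{where}\quad W_d=2^{-d}\theta^{2dj}\prod_{l=1}^j r_{dn_l}.$$

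For fixed $d$, the largest weight is at $k=\min(j,d)$. The other weights total at most $2\theta/(1-\theta)\le3\theta$ times that one. Thus, conditional on each $d$, the event $k=\min(j,d)$ has probability at least $1-3\theta$. There are three cases of interest.

If $j=0$, this event has type 1 for every $d$, so she chooses $c_1$.

If $j\in S$, it has type 2 for every $d$, so she chooses $c_2$.

Suppose that $j\ge1$, $j\notin S$, and all the hints equal $z_n$ for some $n>j$. The event then has type 3 for every $d>j$. For $d\le j$,

$$\frac{W_d}{W_n}=2^{n-d}\bigl(4\theta^{2d+n}\bigr)^j\le 2^{n-d}\cdot4\theta^{n+2}.$$

The states with a given $d$ have total weight at most $2W_d$, and those with $d=n$ have total weight at least $W_n$. Hence

$$\Pr(d\le j)\le 8\theta^2(2\theta)^n\le\theta.$$

Type 3 therefore has probability at least $1-4\theta=1-\eta$, and she chooses $b$.

*The network.* Everyone begins with $c_1$. Suppose that no neighborhood size belongs to $S$, and let $n$ exceed all neighborhood sizes. In every state there is positive probability that everyone receives $z_n$ at the first stage. Everyone then chooses $b$. As $b$ reveals nothing, no belief changes again, and everyone chooses $b$ forever. This proves (ii).

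Suppose instead that some scientist has neighborhood size $j\in S$. At the first stage she sees either a toss for $y$ or exactly $j$ hints. In the second case she next chooses $c_2$ and so sees a toss for $y$. By (C), she performs only risky actions from then on.

Each risky action produces a toss for $y$ with probability at least $1/2$. So, with probability one, each of her neighbors eventually sees such a toss and also abandons $b$. By connectedness, everyone does.

Each scientist therefore performs some risky action infinitely often. The signal distribution of either risky action determines $(\tau,y)$. By lemma 3(i), $q(c)\to1$ whenever $c$ is bad. By (B), she eventually performs only optimal actions. This proves (i).

*The finite case.* If $S$ is finite or cofinite, fix $d\ge1$ such that $S$ contains all or none of the integers from $d$ on. Keep only the states with this $d$. Keep only one hint, with probability $\theta^{2(d-k)}/4$. Assign type 1 to $k=0$, type 2 to $k\in S$, and type 3 to all other $k$.

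After $j\ge1$ hints, $k=\min(j,d)$ has probability at least $1-3\theta$. It has type 2 if $j\in S$ and type 3 otherwise. The rest of the proof is unchanged. For $S=\{1\}$ and $S=\{2,3,\ldots\}$ we can take $d=2$, which gives nine states. QED

**Proof of Theorem 2.** Put $\alpha=(1-\delta_0)/8$ and $\varepsilon=\alpha^4$. The probabilities of outcome 1 are as follows.

| | state 1 | state 2 | state 3 |
|---|---|---|---|
| $b$ | $1-\alpha$ | $1-\alpha$ | $1-\alpha$ |
| $c_1$ | $1-\varepsilon^3$ | $1-\varepsilon$ | $\varepsilon$ |
| $c_2$ | $\varepsilon$ | $1-\varepsilon$ | $1-\varepsilon^3$ |

The problem is regular and difficult, and $b$ is never optimal. Let $m_1$ have prior proportional to $(1,\varepsilon^2,\varepsilon^3)$, and let $m_2$ have the reversed prior.

Subtract $1-\alpha$ from all values. A risky action $c$ then has expected value $\alpha-f(c)$, where $f(c)$ is the scientist's probability that it yields 0. No value exceeds $\alpha$. The comparisons used for (A) and (B) show that

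- she does not choose $b$ if $f(c)<\alpha(1-\delta_0)=8\alpha^2$ for some risky $c$;
- she does not choose $c$ if $f(c)\ge1/4$.

We also have

$$(1-\varepsilon)\beta_3\le f(c_1)\le\beta_3+\varepsilon,\qquad (1-\varepsilon)\beta_1\le f(c_2)\le\beta_1+\varepsilon .$$

It follows that $m_1$ begins with $c_1$ and $m_2$ begins with $c_2$. In particular, the methods are distinct.

If an isolated user of $m_1$ first obtains 0, her belief becomes proportional to $(1,1,1-\varepsilon)$. Then $f(c_1),f(c_2)\ge(1-\varepsilon)^2/3\ge1/4$, and she chooses $b$ forever. So $m_1$ is not IC. By symmetry, neither is $m_2$.

Both priors have $R=1/\varepsilon$. A trial of either risky action multiplies $R$ by $\varepsilon(1-\varepsilon^3)/(1-\varepsilon)^2$ or by $\varepsilon(1-\varepsilon)$, and both factors are at most $2\varepsilon$. After two or more such trials, $R\le4\varepsilon$, so $\min(\beta_1,\beta_3)\le2\alpha^2$. Some risky action then has $f(c)\le2\alpha^2+\alpha^4<8\alpha^2$.

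In any network covered by the definition of GUC, each user of $m_1$ or $m_2$ has another such user as a neighbor. She therefore sees at least two risky trials at the first stage and never chooses $b$, whatever anyone else does. The distribution of either risky action determines the state, so she converges by lemma 3. QED

**Proof of Theorem 3.** *(a) implies (b).* Choose $K\ge2$ such that $S$ contains all or none of the integers from $K$ on. The states are triples $(x,x',y)\in\{1,2,3\}^3$. We first work with the uniform prior $\pi^*$.

An *ordinary* toss is a toss of a $\frac13$-coin. Let $B_n$ be the set of beliefs on $\{1,2,3\}$ obtainable from the uniform belief by $n$ ordinary tosses. By lemma 2, $R=(8/9)^n$ on $B_n$.

*Reports and bets.* Apply lemma 4 to $D=\{0\}$ and to $D'=\{2k:k\in S,\ k<K\}$. This gives two finite sets of reports, $\Gamma$ and $\Gamma'$, with scores $s_\gamma$ and $s_{\gamma'}$. Let $\kappa>0$ be a margin that works for both.

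Let $P$ be the convex hull of $B_0\cup\dots\cup B_{K-1}$, and put

$$Z=\{\beta:\ \beta_1\beta_3\le(8/9)^K\beta_2^{\,2}\}.$$

The set $Z$ is compact and contains the three vertices of the simplex. Its complement is convex, because $\sqrt{\beta_1\beta_3}$ is concave. The complement contains $B_0,\ldots,B_{K-1}$, so $P$ and $Z$ are disjoint.

Separate each point of $Z$ from $P$ by an affine function, and use compactness. After scaling, we obtain functions $\ell_1,\ldots,\ell_J$ of $y$ whose expectations satisfy

$$\max_{j\ge1}\ell_j(\beta)\le-3\quad\text{on }P,\qquad \max_{j\ge1}\ell_j(\beta)\ge3\quad\text{on }Z .$$

Put $\ell_0=0$ and $H=\max_{j,y}|\ell_j(y)|$. We call a choice of $j\ge1$ a *bet*.

*Actions.* An action is a triple $(\gamma,\gamma',j)\in\Gamma\times\Gamma'\times\{0,\ldots,J\}$. Its value is

$$\lambda^2s_\gamma(x)+\lambda s_{\gamma'}(x')+\ell_j(y),$$

where $\lambda$ will be large. Its signal consists of:

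- two ordinary tosses for $x$;
- two ordinary tosses for $x'$ if $\gamma$ is marked, and $2K$ such tosses otherwise;
- one ordinary toss for $y$ if $\gamma$ is marked and $S$ is cofinite;
- $K$ ordinary tosses for $y$ if $\gamma'$ is marked;
- two *weak* tosses for $y$ if $j\ge1$, made with an $\varepsilon$-coin whose $\varepsilon$ will be close to $1/2$.

By lemma 2, each value is the mean of a function of the signal.

Every posterior obtained from $\pi^*$ is a product $\beta^x\otimes\beta^{x'}\otimes\beta^y$, with $\beta^x\in B_n$ and $\beta^{x'}\in B_{n'}$ for some $n,n'$. Call an action *proper* at such a belief if:

1. $\gamma$ is marked exactly when $n\in D$;
2. $\gamma'$ is marked exactly when $n'\in D'$;
3. $j=0$ if $\beta^y\in P$, and $j\ge1$ if $\beta^y\in Z$.

*Claim.* We can choose $\lambda$ and $\varepsilon$ so that $Q(\beta,a)\le V(\beta)-1$ whenever $\delta\le\delta_0$, $\beta$ is such a belief, and $a$ is improper at $\beta$.

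Put $T=1/(1-\delta_0)$. Choose $\lambda$ so large that

$$\lambda^2\kappa-(2\lambda+2H)T\ge1,\qquad \lambda\kappa-2HT\ge1 .$$

Suppose that $a$ violates condition 1. Every action supplies the same tosses for $x$, so the law of the process $\beta^x$ does not depend on the scientist's policy. Compare any policy that begins with $a$ to one that always makes the report $\gamma$ with the highest current expected score. In the first term of the value, the latter policy gains at least $\lambda^2\kappa$ immediately and loses nothing in expectation later. In the other two terms it loses at most $(2\lambda+2H)T$ altogether. The claim follows in this case.

Suppose that $a$ satisfies condition 1 but violates condition 2. By the previous case, an optimal continuation after $a$ satisfies condition 1 at every stage. All policies that do so make the same number of tosses for $x'$ at each stage, and hence give the same law to the process $\beta^{x'}$. The policy that always makes the best current reports $\gamma$ and $\gamma'$ is one of them. Relative to $a$ followed by an optimal continuation, it loses nothing in the first term, gains at least $\lambda\kappa$ in the second, and loses at most $2HT$ in the third. Again the claim follows.

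Finally, suppose that $a$ violates only condition 3. Replace $j$ by an index maximizing $\ell_j(\beta^y)$. This raises the immediate expected value by at least 3. It changes the signal only by adding or removing two weak tosses.

Those tosses move any belief by an $\ell^1$ distance that tends uniformly to zero as $\varepsilon\to1/2$. By lemma 3, $V$ is Lipschitz with constant $(2\lambda^2+2\lambda+H)T$, which does not depend on $\varepsilon$. So, for $\varepsilon$ close enough to $1/2$, the continuation value changes by at most 1. This proves the claim.

*Perturbation.* Add to each action's value a constant in $[0,\sigma]$, chosen so that no two actions have the same value in any state. Leave the signals unchanged, and apply lemma 1. Let $U$ consist of the priors satisfying $|\pi(\omega)/\pi^*(\omega)-1|<\sigma$ for every $\omega$.

After any history, the posteriors from $\pi\in U$ and from $\pi^*$ are within $O(\sigma)$ of each other in $\ell^1$, uniformly over histories. For small enough $\sigma<1$, the changes of prior and values together alter every $Q$ by less than $1/2$. By the claim, a Bayesian with a prior in $U$ chooses only actions that are proper at the posterior computed from $\pi^*$. In what follows, beliefs are computed from $\pi^*$.

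Since $Z$ contains the vertices, the optimal action in any state has $\ell_j(y)\ge3-\sigma>0$. It is therefore a bet. No bet has $\ell_j(y)>0$ for all $y$, because the uniform belief lies in $P$. So the optimal action is not the same in all states, and the problem is difficult.

*The network.* At the first stage, everyone chooses a marked $\gamma$, an unmarked $\gamma'$, and $j=0$. A scientist with neighborhood size $k$ then has $n=n'=2k$. She has seen $k$ tosses for $y$ if $S$ is cofinite, and none if $S$ is finite.

From then on, $\gamma$ is always unmarked. At the second stage, $\gamma'$ is marked exactly when $k\in S$ and $k<K$. Afterward $n'\ge2K$, so $\gamma'$ is never marked again.

Suppose that no neighborhood size belongs to $S$. Then every scientist has seen fewer than $K$ tosses for $y$ after the first stage, so $\beta^y\in P$. Nobody ever chooses a marked $\gamma'$. By induction, nobody ever bets or sees another toss for $y$. Hence nobody ever performs an optimal action.

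Suppose that some scientist has neighborhood size $k\in S$. If $k\ge K$, then $S$ is cofinite, and she sees at least $K$ ordinary tosses for $y$ at the first stage. If $k<K$, she makes $K$ such tosses at the second stage. In either case $\beta^y\in Z$ from then on, since $R$ never increases, and she bets forever.

Each of her bets multiplies $R(\beta^y)$ for each of her neighbors by $[4\varepsilon(1-\varepsilon)]^2<1$. So they too eventually enter $Z$ and bet forever. By connectedness, everyone does. The signal distribution of any bet determines the state, and the network succeeds by lemma 3.

*(b) implies (a).* We use only complete networks of $N$ Bayesians with $\delta=0$ and a common prior. Choose $\pi\in U$ such that

$$\sum_{\omega\in F}\pi(\omega)\bigl(\mu_a(\omega)-\mu_{a'}(\omega)\bigr)\ne0$$

for all nonempty $F\subseteq\Omega$ and all $a\ne a'$. This is possible because the absence of ties means that only finitely many proper hyperplanes are excluded.

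Fix a state $\omega$, and put $F_1=\Omega$. Let $a_t$ be the unique action of highest expected value under $\pi(\cdot\mid F_t)$. Let $F_{t+1}$ consist of the states in $F_t$ in which $a_t$ has the same distribution as in $\omega$. These sets stabilize, so $a_t$ is eventually some fixed action $a(\omega)$.

Suppose that the true state is $\omega$ and that all $N$ scientists are made to follow the sequence $(a_t)$. Let $\Lambda_t(\omega')$ be the likelihood ratio of $\omega'$ to $\omega$ after stage $t$. It equals 1 as long as $\omega'\in F_{t+1}$.

If $\omega'\in F_s\setminus F_{s+1}$, then $(\sqrt{\Lambda_t(\omega')})_{t\ge s}$ is a nonnegative supermartingale with initial mean $\rho^N$, where

$$\rho=\sum_o\sqrt{p(o\mid a_s,\omega)\,p(o\mid a_s,\omega')}<1 .$$

By the maximal inequality, $\sup_{t\ge s}\Lambda_t(\omega')\to0$ in probability as $N\to\infty$.

There are only finitely many states and sets $F_t$. So, with probability tending to one, the posterior before every stage $t$ is close enough to $\pi(\cdot\mid F_t)$ that $a_t$ is the unique Bayesian choice. Consequently, the Bayesians themselves follow $(a_t)$ forever with probability tending to one.

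If $a(\omega)$ is suboptimal for some $\omega$, then no sufficiently large complete network succeeds, and (b) makes $S$ finite. Otherwise, every sufficiently large complete network performs an optimal action with positive probability, and (b) makes $S$ cofinite. QED

**Proof of Theorem 4.** Suppose that the problem is confounded. Let $a$ be uniquely optimal in $\omega$, suboptimal in $\omega'$, and identically distributed in the two states. Suppose that a network of Bayesians converges.

In $\omega$, each scientist performs $a$ infinitely often with probability one. If she also performed the other action infinitely often, lemma 3(i) would make her limiting belief correct about both values. Lemma 3(ii) would then make the other action optimal, which it is not. So, with probability one, everyone eventually performs only $a$.

There are countably many finite histories of the whole network. Hence some history $h$ has positive probability in $\omega$ and is followed, with positive conditional probability, by everyone performing $a$ forever. By regularity, $h$ also has positive probability in $\omega'$. The conditional probability of this continuation is the same in both states, since it involves only outcomes of $a$. The network therefore fails to converge in $\omega'$, a contradiction.

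Now suppose that some Bayesian method is not UC. Then, in some network and some state $\omega'$, its user performs a suboptimal action $a$ infinitely often with positive probability. Let $a'$ be the other action.

By lemma 3, on this event her limiting belief almost surely has three properties:

- it gives positive probability to $\omega'$;
- it is concentrated on states in which $a$ has the same distribution as in $\omega'$;
- it gives $\mu_a-\mu_{a'}$ nonnegative expectation.

Since $\mu_a(\omega')<\mu_{a'}(\omega')$, some state in its support has $\mu_a>\mu_{a'}$. So the problem is confounded.

For the last assertion, a finite nonempty collection is used in some network. In the confounded case it is therefore not GIC, and none of its members is IC. In the other case all its members are UC, so they are IC and the collection is GIC. QED

**Proof of Theorem 5.** We use Glicksberg's (1952) theorem: a game with finitely many players, nonempty compact metric strategy spaces, and continuous payoffs has a mixed Nash equilibrium. Here there are countably many histories and finitely many actions, so the pure strategy spaces are compact and metrizable in the product topology. Payoffs are continuous by dominated convergence. Hence an equilibrium exists.

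Fix an equilibrium and a history that it reaches with positive probability. All outcomes are public, and players randomize independently of the state. Each player's belief at this history is therefore obtained by conditionalizing on the outcomes, exactly as in theorem 1.

The proofs of (A) and (B) used only two facts. No action has value greater than 1, and performing a fixed action $a$ forever yields $\mu_a(\beta)/(1-\delta)$. Both facts hold whatever the other players do. Since her discount factor is positive, a player who violated (A) or (B) with positive probability at this history would gain by switching there to the corresponding constant action.

So (A) and (B) hold along the equilibrium path. The rest of the proof of theorem 1 uses only these two rules and lemma 3(i), which holds for arbitrary strategies. It therefore applies with every neighborhood size equal to $N$. QED

### Lemmas.

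Lemma 3 is a version of a standard fact about limiting beliefs (compare Easley and Kiefer 1988; Bala and Goyal 1998). Lemma 4 uses Brier's (1950) quadratic score.

> **Lemma 1.** Let $\Omega$ be countable and $A$ finite. Suppose that each action $a$ has a countable set of signals, each possible in every state, and a bounded real function $u_a$ on this set. Then there are a constant $C$ and a regular learning problem in which the outcome of $a$ carries exactly the information in its signal, and $\mu_a(\omega)=C+\mathbb E_\omega u_a$. Every action yields zero with probability strictly between zero and one. If the signal sets are finite, so is $O$.

*Proof.* Choose $C$ so that $v_a=C+u_a\ge1$ for every $a$. Given the signal $z$, let the outcome be $v_a(z)\pm t_a(z)$, with an independent fair sign.

Enumerate the signals of $a$. For the first, put $t_a(z)=v_a(z)$, which produces the outcome zero. For each later signal, choose $t_a(z)\in(0,1)$ so that its two outcomes differ from the finitely many already used. The outcomes are bounded and nonnegative, they determine the signal, and the sign carries no information about the state. QED

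> **Lemma 2.** A toss of an $\varepsilon$-coin multiplies $R(\beta)$ by $4\varepsilon(1-\varepsilon)<1$, whatever its result, and $\min(\beta_1,\beta_3)\le\sqrt{R(\beta)}$. Every function of the coin's variable is the mean of a function of two tosses. Every function of two such variables is the mean of a function of two tosses for each.

*Proof.* For either result, the product of the likelihoods in states 1 and 3 is $\varepsilon(1-\varepsilon)$, and the likelihood in state 2 is $1/2$. Also $\min(\beta_1,\beta_3)^2\le\beta_1\beta_3\le R(\beta)$.

If $X_1,X_2$ indicate heads and $w$ is the probability of heads, then $1$, $X_1$, and $X_1X_2$ have means $1$, $w$, and $w^2$. These span all functions on three distinct values of $w$. Taking products gives the last assertion. QED

> **Lemma 3.** In a regular problem with all $|\mu_a(\omega)|\le C$, the functions $Q(\cdot,a)$ and $V$ are Lipschitz in $\ell^1$ with constant $C/(1-\delta)$. Fix a network, a true state $\omega$, and a scientist who conditionalizes a full-support prior on the outcomes she sees. The following hold with probability one.
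>
> (i) Whatever strategies are used, her beliefs converge in $\ell^1$ to a belief $\beta_\infty$ with $\beta_\infty(\omega)>0$. Every action that she sees infinitely often has the same distribution throughout the support of $\beta_\infty$ as in $\omega$.
>
> (ii) If she uses a Bayesian method, every action that she performs infinitely often maximizes $\mu_a(\beta_\infty)$.

*Proof.* The expected utility of a fixed policy is linear in $\beta$, with coefficients bounded in absolute value by $C/(1-\delta)$. Taking suprema gives the Lipschitz bound.

Let $\Lambda_t(\omega')$ be the likelihood ratio of $\omega'$ to $\omega$ for the outcomes that she has seen through stage $t$. With respect to the history of the whole network, it is a nonnegative martingale of mean one. So it converges almost surely to a finite limit.

For finite $F\subseteq\Omega$, the maximal inequality gives

$$\Pr\Bigl(\sup_t\sum_{\omega'\notin F}\pi(\omega')\Lambda_t(\omega')>\xi\Bigr)\le\frac{\pi(\Omega\setminus F)}{\xi}\qquad(\xi>0).$$

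Along a sequence of finite sets increasing to $\Omega$, these suprema therefore decrease to zero almost surely. Thus $\pi\Lambda_t$ converges in $\ell^1$. Its $\omega$ coordinate is always $\pi(\omega)>0$, so the normalized beliefs converge and $\beta_\infty(\omega)>0$.

Fix $\omega'$, and put $\rho_a=\sum_o\sqrt{p(o\mid a,\omega)\,p(o\mid a,\omega')}\in(0,1]$. Let $N_t(a)$ count her observations of $a$. Then

$$\sqrt{\Lambda_t(\omega')}\Big/\prod_a\rho_a^{N_t(a)}$$

is a nonnegative martingale, and so it is almost surely bounded. If $a$ has different distributions in the two states, then $\rho_a<1$. If it is also seen infinitely often, then $\Lambda_t(\omega')\to0$. This proves (i).

If a Bayesian performs $a$ infinitely often, continuity gives $Q(\beta_\infty,a)=V(\beta_\infty)$. By (i), an outcome of $a$ would not change $\beta_\infty$. Hence $V(\beta_\infty)=\mu_a(\beta_\infty)+\delta V(\beta_\infty)$. For every action $a'$, it follows that

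$$\frac{\mu_a(\beta_\infty)}{1-\delta}=V(\beta_\infty)\ge\frac{\mu_{a'}(\beta_\infty)}{1-\delta}.$$

This proves (ii). QED

> **Lemma 4.** Let $D$ be a finite set of nonnegative integers, and let $B_n$ be as in the proof of theorem 3. There are a finite set of *reports* $\gamma$, each marked or unmarked, scores $s_\gamma:\{1,2,3\}\to[-2,0]$, and a margin $\kappa>0$ with the following property. Under any $\beta\in B_n$, the best expected score exceeds that of every unmarked report by at least $\kappa$ if $n\in D$. It exceeds that of every marked report by at least $\kappa$ if $n\notin D$.

*Proof.* If $D$ is empty, one unmarked report suffices. Otherwise, put $E=\bigcup_{n\in D}B_n$ and $E'=\bigcup_{n\notin D}B_n$.

The set $E$ is finite and lies in the interior of the simplex, where $R$ is continuous. Moreover, $R=(8/9)^n$ on $B_n$, and these numbers accumulate only at zero. Hence the Euclidean distance between $E$ and $E'$ is at least $2r$ for some $r>0$.

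Take the points of $E$ as the marked reports. For the unmarked reports, take a finite subset of $E'$ that comes within $r$ of every point of $E'$. Put $s_\gamma(x)=-\|\gamma-e_x\|^2$, where $e_x$ is the vertex corresponding to $x$.

The expected score under $\beta$ is $-\|\gamma-\beta\|^2$ plus a term independent of $\gamma$. Some report of the required kind lies within $r$ of $\beta$, while every report of the other kind is at distance at least $2r$. So $\kappa=3r^2$ suffices. QED
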